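# Finite batches select the features: the landscape of Barlow Twins

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive losses can have bad minima that are not collapsed. Explicit decorrelation appears not to help: with a linear encoder, the population Barlow Twins loss cannot distinguish a sparse coding dictionary from any rotation of it. Training, however, minimizes the expected *minibatch* loss, and we show that this loss has a very different landscape. For Gaussian-mixture latents and a large enough decorrelation weight, its global minimizers are exactly the true features, in every dimension and at every batch size $B\ge 2$. For sparse coding with random masks we prove an all-or-nothing law over a polynomial range of batch sizes. The sign of one explicit constant decides whether every local minimum recovers the dictionary, or every local minimum is non-collapsed and nearly orthogonal to every atom. Noisy SGD reaches the corresponding outcome in polynomial time from any initialization. With the same encoder, contrastive SGD from Gaussian initialization fails to recover the dictionary at every batch size.

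## 1 Introduction

Does a non-contrastive method learn the right features once it avoids collapse? Pokle, Tian, Li and Risteski (2022) made this question precise in a sparse coding model, where the right features are the dictionary atoms up to permutation. They found a continuum of non-collapsed bad minima for a pure alignment loss. Their positive result for non-contrastive training needs a warm start and the identity dictionary.

It is natural to ask the same question of a method designed to prevent collapse, such as Barlow Twins (Zbontar et al., 2021). The usual analysis replaces batch statistics by population statistics, and then the answer is again negative. The population loss sees only second moments, which leave a rotation of the features undetermined.

We show that this replacement discards the term that determines the features. If two standardized outputs $y_i,y'_j$ are uncorrelated, their expected squared correlation in a batch of size $B$ is approximately $\mathbb E[y_i^2y_j'^2]/B$. The minibatch loss therefore penalizes neurons for being active together. This term is small, but it acts along directions in which the population loss is flat, so it decides where the minima lie.

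As a result, Barlow Twins can perform independent component analysis with no activation function, predictor, negative samples or warm start. We also identify a regime in which the same effect drives it away from the ground truth.

## 2 Overview of Results

The data are generated from $d$ independent latents through a dictionary $M$ with orthonormal columns. The encoder $W$ is linear and has $d$ outputs. It recovers the ground truth if $W=PM^\top$ for a signed permutation $P$.

### 2.1 Landscape analysis

**Theorem (informal).** *Consider the expected Barlow Twins loss on batches of size $B$, with decorrelation weight $\lambda$.*

- *For Bernoulli–Gaussian latents with Gaussian augmentation, the global minimizers are exactly the ground truth for all $B\ge2$. This requires $\lambda$ to exceed a constant independent of $B$ and $d$. At $B=\infty$, every orthogonal matrix is a global minimizer.*
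- *For latents in $\{0,\pm1\}$ with density $\kappa$, random masks and an incoherent dictionary, let $\rho$ be the correlation of a true feature across views. Over a polynomial range of $B$, all local minima are close to the ground truth if*
$$(1-3\kappa)\big(\lambda-3(1-\rho)^2\big)>0 .$$
*If this quantity is negative, all local minima are non-collapsed, and every neuron has cosine at most $2d^{-1/4}$ with every atom.*

The second part is an instance of a general theorem, which also covers the identity dictionary and unrestricted encoders of nonlinearly observed binary latents. Formal statements are in Section 5.1.

### 2.2 Training dynamics analysis

- (Positive result) Minibatch SGD with row normalization and isotropic noise reaches the set described by the second part in polynomial time, from any starting point (Theorem 3).
- (Negative result) The population loss is the same for $M$ and for every rotation of $M$. Contrastive SGD produces a uniformly random basis at every step (Proposition 4).

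## 3 Related Work

**Contrastive learning.** Wen and Li (2021) and Pokle et al. (2022) prove recovery of sparse features by contrastive learning with ReLU encoders. There the activation singles out a basis. Garrido et al. (2023) relate contrastive and covariance-based losses through a duality that holds up to row and column normalization. Our results show that the two families can nevertheless identify different things.

**Non-contrastive learning.** Balestriero and LeCun (2022) connect covariance-based losses to spectral embeddings. Klindt, LeCun and Balestriero (2026) prove identifiability of LeJEPA up to rotation. Later work removes the rotation by changing the objective: Zheng et al. (2026) add a regularizer, and Wang and Gao (2026) use a diagonal predictor and require distinct latent correlations. Mialon et al. (2022) obtain pairwise independence from wide random nonlinear projectors. Wen and Li (2022) analyze a trainable predictor with two features. We keep the loss unchanged and allow any number of identically distributed latents.

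**Theoretical understanding of minibatch effects.** The minibatch Barlow Twins loss is known to be biased. Dai, Li and Schuurmans (2026, Appendix A.2) compute the bias for one output by the delta method and treat it as a defect. We use the same expansion with many outputs and determine the resulting landscape. The closest classical idea is that decorrelation within time windows separates *nonstationary* sources (Matsuoka et al., 1995; Pham and Cardoso, 2001). Our samples are i.i.d., and sampling fluctuations take the place of nonstationarity.

**Tools.** The quartic that emerges is the classical varimax or kurtosis criterion (Kaiser, 1958; Zhai et al., 2020). D. Jin (2026) proved that its only local maxima on $O(d)$ are signed permutations. Lemma 5 is a quantitative version that uses Jin's idea of a rank-two direction at a maximal entry. Lemma 4 uses the rank-deficiency argument of Journée et al. (2010). Eskenazis, Nayar and Tkocz (2018) apply the FKG inequality to the scales of Gaussian mixtures. The SGD analysis follows the approach of Ge et al. (2015) and C. Jin et al. (2021).

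## 4 Problem Setup

**Notation.** We take $d\ge2$. The norm $\|\cdot\|$ is Euclidean or Frobenius. The set of $d\times p$ matrices with unit rows $w_1,\dots,w_d$ is $\mathcal S$. The dictionary $M\in\mathbb R^{p\times d}$ has orthonormal columns $M_{*k}$. The letter $P$ always denotes a signed permutation matrix.

**Data generating process and augmentation.** A positive pair of views is $(a,a')$. We use two models.

- *Gaussian-mixture model.* Here $p=d$ and $z_k=\sqrt{\tau_k}\,g_k$. The $g_k$ are standard Gaussian, and the $\tau_k$ are i.i.d. in $[0,1]$ with variance $\nu>0$. The views are $Mz+\sigma\xi$ and $Mz+\sigma\xi'$, with $\sigma>0$ and standard Gaussian $\xi,\xi'$. All these variables are independent. Taking $\tau_k\in\{0,1\}$ gives Bernoulli–Gaussian sparse coding.
- *Masking model* (Pokle et al., 2022). Here $x=Mz+n$ with $n\sim\mathcal N(0,\sigma_0^2I_p)$ and $\sigma_0\ge0$. The $z_k\in\{0,\pm1\}$ are i.i.d. and symmetric, with $\Pr(z_k\ne0)=\kappa>0$. The views are $Dx$ and $D'x$, where $D,D'$ are independent diagonal masks with i.i.d. Bernoulli$(\alpha)$ entries and $0<\alpha<1$.

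**Network architecture and loss function.** The encoder is $a\mapsto Wa$ with $W\in\mathcal S$. Given $B$ independent pairs, let $\hat S_{11},\hat S_{12},\hat S_{22}$ be the batch averages of $aa^\top,aa'^\top,a'a'^\top$. In the *centered* version, batch means are subtracted first. With batch normalization constant $\varepsilon\ge0$, put
$$\hat C_{ij}=\frac{w_i^\top\hat S_{12}w_j}{\sqrt{w_i^\top(\hat S_{11}+\varepsilon I)w_i}\,\sqrt{w_j^\top(\hat S_{22}+\varepsilon I)w_j}},$$
$$\ell(W)=\sum_i(1-\hat C_{ii})^2+\lambda\sum_{i\ne j}\hat C_{ij}^2,\qquad L_B(W)=\mathbb E\,\ell(W),\qquad\lambda>0 .$$
The minibatch gradient is an unbiased estimate of $\nabla L_B$. Replacing batch moments by population moments gives $L_\infty$. All three functions are unchanged by positive rescaling of the rows.

## 5 Results

### 5.1 Landscape analysis

**Theorem 1 (every batch size, every dimension).** *Consider the Gaussian-mixture model with uncentered moments and $\varepsilon=0$. There is an absolute constant $C$ such that, if $\lambda\ge C(1+\sigma^{-2})^2/\nu$, then for all $B\ge2$, all $d$ and all $W\in\mathcal S$,*
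$$L_B(W)-L_B(M^\top)\ \ge\ \frac{\lambda\nu}{18(1+\sigma^2)^2B}\sum_{i\ne j}\sum_k (WM)_{ik}^2(WM)_{jk}^2 .$$
*The global minimizers of $L_B$ are exactly the matrices $PM^\top$. The global minimizers of $L_\infty$ are all the orthogonal matrices.*

The proof is in Appendix A.1. Its core is an exact inequality: two neurons have expected squared batch correlation at least $1/B$, with equality only if they use disjoint sets of latents. No expansion in $1/B$ is involved, and $B$ may be far smaller than $d$.

We next describe all local minima. Fix $\varepsilon>0$ and write $\Sigma=\mathbb E aa^\top+\varepsilon I$ and $\Sigma_\times=\mathbb E aa'^\top$. The following assumptions involve constants $K_0,\gamma>0$ and an error $\delta\in[0,1]$.

**Assumption 1 (moments).** The pair $(a,a')$ is exchangeable and has mean zero, and $\|w^\top a\|_{L^{32}}\le K_0\|w\|$ for all $w$.

**Assumption 2 (signal subspace).** There are a symmetric $S\succeq\varepsilon I$ with $\|\Sigma-S\|_{\rm op}\le\delta$, and numbers $v>0$ and $\rho\in[\gamma,1-\gamma]$, such that
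$$SM=vM,\qquad \Sigma_\times M=\rho vM,\qquad w^\top\Sigma_\times w\le(\rho-\gamma)\,w^\top Sw\ \text{ whenever } M^\top w=0 .$$

**Assumption 3 (fourth cumulants).** Let $s=M^\top a/\sqrt v$ and $s'=M^\top a'/\sqrt v$. For every $k$, the joint cumulants of $(s_k,s_k,s_k,s_k)$, $(s_k,s_k,s_k,s'_k)$ and $(s_k,s_k,s'_k,s'_k)$ are within $\sqrt\delta$ of numbers $c_{40},c_{31},c_{22}$. Every fourth cumulant of coordinates of $(s,s')$ that involves two different indices has magnitude at most $\sqrt\delta$.

Define
$$\Gamma=\lambda c_{22}-\Theta,\qquad \Theta=(1-\tfrac\rho2+\rho^2)c_{22}+(2-4\rho)c_{31}+(2\rho^2-\tfrac{3\rho}2)c_{40}.\tag{1}$$

Call $W\in\mathcal S$ *stable* if $\|\nabla L_B(W)\|\le B^{-3/2}$ and $\nabla^2L_B(W)[Z,Z]\ge-B^{-3/2}$ for every unit $Z$ tangent to $\mathcal S$. Every local minimizer is stable.

**Theorem 2 (all-or-nothing landscape).** *Suppose Assumptions 1–3 hold and $|\Gamma|\ge\gamma$. Use either centered or uncentered moments, and put $\vartheta=B^{-1/3}+B\delta^2$. There is $K=\mathrm{poly}(d)$, with coefficients depending only on $\lambda,\varepsilon,\gamma,K_0$, such that the following holds when $\vartheta\le1/K$.*

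*Every stable $W$ is non-collapsed: $\|W-QM^\top\|\le K\vartheta$ for some $Q\in O(d)$. Moreover:*

*(a) If $\Gamma>0$, every stable $W$ satisfies $\|W-PM^\top\|\le K\vartheta^{1/3}$ for some $P$.*

*(b) If $\Gamma<0$, every stable $W$ satisfies $|\langle w_i,M_{*k}\rangle|\le2d^{-1/4}$ for all $i,k$.*

*(c) Suppose $\Gamma>0$, $p=d$ and $\delta=0$, and that the law of $(s,s')$ is unchanged by negating any one pair $(s_k,s'_k)$. Then the local minimizers are exactly the matrices $PM^\top$.*

**Corollary 1 (random masking).** *Fix $\alpha,\kappa,\sigma_0,\varepsilon,\lambda$ in the masking model.*

*(i) Let $\mu=\max_l\|M_{l*}\|^2$. Assumptions 1–3 hold with $\delta=\mathrm{poly}(d)\,\mu$, provided this is at most 1, and*
$$v=\alpha^2\kappa+\alpha\sigma_0^2+\varepsilon,\qquad \rho=\frac{\alpha^2(\kappa+\sigma_0^2)}v,\qquad \Gamma=\frac{\alpha^4\kappa}{v^2}(1-3\kappa)\big(\lambda-3(1-\rho)^2\big).$$

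*(ii) Let $M=I$ and $\kappa\le1/3$, and let $\lambda$ exceed a threshold independent of $d$. Then for all $B\ge\mathrm{poly}(d)$, the local minimizers of $L_B$ are exactly the signed permutations.*

**Remark 1.** A uniformly random dictionary has $\mu=O((d+\log p)/p)$ with high probability. Theorem 2 then applies for $\mathrm{poly}(d)\le B\le p^2/(\mathrm{poly}(d)\log^2p)$. For sparse latents, the off-diagonal term of the loss favors the dictionary and the diagonal term favors mixtures. The two balance at $\lambda=3(1-\rho)^2$.

The vector $a$ can itself consist of features of the input, which gives a nonlinear result.

**Corollary 2 (unrestricted encoders).** *Let $z\in\{0,1\}^d$ have i.i.d. Bernoulli$(\kappa)$ entries, with $0<\kappa<1$ and $\alpha\kappa\le1/5$. Let the views be $g(Dz),g(D'z)$ for any injective $g$. Let each output of the encoder range over all functions of a view with mean zero and variance one. Suppose $\lambda$ exceeds a threshold independent of $d$. Then, for fixed $d$ and large $B$, every local minimizer of $L_B$ is within $O(B^{-1/9})$ in $L^2$ of a signed permutation of the standardized coordinates of $Dz$.*

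In this corollary $K_0$ grows with $d$, so we claim no polynomial bound on the batch size. The proofs of Theorem 2 and the corollaries are in Appendices A.2 and A.3.

### 5.2 Training dynamics analysis

Consider the update
$$W_{t+1}=\mathrm{normalize}\big(W_t-\eta(\nabla\ell_t(W_t)+\xi_t)\big).\tag{2}$$
Here $\ell_t$ uses a fresh batch, $\xi_t$ is a standard Gaussian in the tangent space of $\mathcal S$ at $W_t$, and normalization acts on rows.

**Theorem 3 (any initialization).** *Let $\varepsilon>0$, let Assumption 1 hold, and let $\zeta\in(0,1)$. There is a step size $\eta$ with $1/\eta\le\mathrm{poly}(d,p,B,1/\zeta)$ that has the following property. For every $W_0\in\mathcal S$ and every $N\ge\eta^{-2}$, a uniformly chosen iterate among the first $N$ is stable with probability at least $1-\zeta$.*

Under the hypotheses of Theorem 2, SGD thus recovers the whole dictionary with exactly $d$ neurons when $\Gamma>0$. When $\Gamma<0$ and $d$ is large, it leaves the ground truth even if started there.

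**Proposition 4 (population and contrastive training).** *Consider either model.*

*(a) The function $L_\infty$ is the same for $M$ and $MQ$, for every $Q\in O(d)$.*

*(b) Take any batch loss that depends on the embeddings only through their inner products, such as InfoNCE. Train $W$ by SGD from i.i.d. centered Gaussian entries, optionally with weight decay, isotropic noise or column normalization. Let $\chi_t$ be the condition number of $W_t$. At each step $t$, with probability at least $1-2/d$, every neuron has absolute cosine at most $\chi_t\sqrt{6\log d/d}$ with every atom.*

So the contrastive encoder is either ill-conditioned or mixed. Both proofs are in Appendix B.

## 6 Conclusion

Decorrelation can suffice to learn the true features, but the reason is invisible in the population loss. The basis is chosen by a term of order $1/B$, and its sign makes all local minima good or all of them bad.

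Our results assume that the output dimension equals the number of latents and that the latents are almost equally correlated across views. They concern recovery of individual features, which a linear probe does not measure. We do not know whether the setting of Theorem 1 has spurious local minima at small batch sizes.

## References

- R. Balestriero, Y. LeCun. Contrastive and non-contrastive self-supervised learning recover global and local spectral embedding methods. NeurIPS, 2022.
- B. Dai, N. Li, D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.
- A. Eskenazis, P. Nayar, T. Tkocz. Gaussian mixtures: entropy and geometric inequalities. Ann. Probab., 2018.
- C. Fortuin, P. Kasteleyn, J. Ginibre. Correlation inequalities on some partially ordered sets. Comm. Math. Phys., 1971.
- Q. Garrido, Y. Chen, A. Bardes, L. Najman, Y. LeCun. On the duality between contrastive and non-contrastive self-supervised learning. ICLR, 2023.
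- R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points. COLT, 2015.
- C. Jin, P. Netrapalli, R. Ge, S. Kakade, M. Jordan. On nonconvex optimization for machine learning. J. ACM, 2021.
- D. Jin. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.
- M. Journée, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim., 2010.
- H. Kaiser. The varimax criterion for analytic rotation in factor analysis. Psychometrika, 1958.
- D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- K. Matsuoka, M. Ohya, M. Kawamoto. A neural net for blind separation of nonstationary signals. Neural Networks, 1995.
- G. Mialon, R. Balestriero, Y. LeCun. Variance-covariance regularization enforces pairwise independence in self-supervised representations. arXiv:2209.14905, 2022.
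- D.-T. Pham, J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. IEEE Trans. Signal Process., 2001.
- A. Pokle, J. Tian, Y. Li, A. Risteski. Contrasting the landscape of contrastive and non-contrastive learning. arXiv:2203.15702, 2022.
- C. Preston. A generalization of the FKG inequalities. Comm. Math. Phys., 1974.
- C. Wang, X. Gao. Resolving rotational ambiguity in JEPA world models with anisotropic predictors. arXiv:2612.24874, 2026.
- Z. Wen, Y. Li. Toward understanding the feature learning process of self-supervised contrastive learning. arXiv:2105.15134, 2021.
- Z. Wen, Y. Li. The mechanism of prediction head in non-contrastive self-supervised learning. arXiv:2205.06226, 2022.
- J. Zbontar, L. Jing, I. Misra, Y. LeCun, S. Deny. Barlow Twins: self-supervised learning via redundancy reduction. ICML, 2021.
- Y. Zhai, Z. Yang, Z. Liao, J. Wright, Y. Ma. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. JMLR, 2020.
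- Y. Zheng, D. Klindt, R. Balestriero, B. Schölkopf. DSReg: provably recovering individual world latents without reconstruction. arXiv:2610.09457, 2026.

# Supplementary Material

## A LANDSCAPE ANALYSIS

### A.1 Proof for Theorem 1

The noise is isotropic, so we may take $M=I$.

We use the FKG inequality in the following form (Fortuin et al., 1971; Preston, 1974). Let $\pi$ be a product probability measure on $[0,1]^d$, and let $h>0$ be smooth with $\partial_k\partial_l\log h\ge0$ for $k\ne l$. Then bounded coordinatewise nondecreasing functions are nonnegatively correlated under the probability measure proportional to $h\,d\pi$.

**Lemma 1 (off-diagonal terms).** *For $i\ne j$,*
$$\mathbb E\hat C_{ij}^2\ge\frac1B+\frac{\nu}{9(1+\sigma^2)^2B}\sum_kW_{ik}^2W_{jk}^2 .$$
*If $w_i,w_j$ have disjoint supports, then $\mathbb E\hat C_{ij}^2=1/B$.*

*Proof.* Put $u=w_i^\top a$ and $u'=w_j^\top a'$. For $s,t>0$ let $\varphi=\mathbb Ee^{-su^2-tu'^2}$, and let $\langle\cdot\rangle$ denote expectation under the law tilted by this exponential. Let $U,U'\in\mathbb R^B$ list the batch values of $u,u'$.

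Insert $\|U\|^{-2}\|U'\|^{-2}=\iint e^{-s\|U\|^2-t\|U'\|^2}ds\,dt$ into $\hat C_{ij}^2$ and into the ratio $\|U\|^2\|U'\|^2/(\|U\|^2\|U'\|^2)$. Independence of the samples gives
$$\mathbb E\hat C_{ij}^2=\iint\varphi^B\big[B\langle u^2u'^2\rangle+B(B-1)\langle uu'\rangle^2\big],$$
$$1=\iint\varphi^B\big[B\langle u^2u'^2\rangle+B(B-1)\langle u^2\rangle\langle u'^2\rangle\big].$$
All terms are nonnegative, hence integrable. Subtracting $1/B$ times the second identity from the first,
$$\mathbb E\hat C_{ij}^2-\frac1B=(B-1)\iint\varphi^B\big[\langle u^2u'^2\rangle-\langle u^2\rangle\langle u'^2\rangle+B\langle uu'\rangle^2\big].\tag{3}$$
If the supports are disjoint, then $u,u'$ are independent and symmetric under the tilt, so the bracket vanishes.

In general, given $\tau$, the pair $(u,u')$ is centered Gaussian with covariance
$$\Omega=\sigma^2I_2+\sum_k\tau_kb_kb_k^\top,\qquad b_k=(W_{ik},W_{jk})^\top .$$
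Let $J=\mathrm{diag}(2s,2t)$. The tilt reweights $\tau$ by $h(\tau)=\det(I+J\Omega)^{-1/2}$ and changes the conditional covariance to $T=(\Omega^{-1}+J)^{-1}$. The entries $T_{11},T_{22}$ are nondecreasing in each $\tau_k$, and
$$\partial_k\partial_l\log h=\tfrac12\big(b_k^\top(J^{-1}+\Omega)^{-1}b_l\big)^2\ge0 .$$
By Wick's formula and FKG,
$$\langle u^2u'^2\rangle-\langle u^2\rangle\langle u'^2\rangle=\langle T_{11}T_{22}\rangle-\langle T_{11}\rangle\langle T_{22}\rangle+2\langle T_{12}^2\rangle\ge2\langle T_{12}^2\rangle .$$

Inverting the $2\times2$ matrix gives $T_{12}=h^2\Omega_{12}$, so $\varphi^B\langle T_{12}^2\rangle=\varphi^{B-1}\mathbb E[h^5\Omega_{12}^2]$. By Jensen's inequality, both $h$ and $\varphi$ are at least $e^{-(s+t)(1+\sigma^2)}$. Hence (3) is at least
$$\frac{2(B-1)}{(B+4)^2(1+\sigma^2)^2}\,\mathbb E\Omega_{12}^2 .$$
Finally, $\mathbb E\Omega_{12}^2\ge\mathrm{Var}\,\Omega_{12}=\nu\sum_kW_{ik}^2W_{jk}^2$, and $2B(B-1)/(B+4)^2\ge1/9$ for $B\ge2$. ∎

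**Lemma 2 (diagonal terms).** *Let $\psi(w_i)=\mathbb E(1-\hat C_{ii})^2$. There is an absolute constant $C$ such that, for every unit $w$ and every $k$,*
$$|\psi(w)-\psi(e_k)|\le C(1-w_k^2)/(\sigma^4B).$$

*Proof.* Condition on the scales. The two outputs on sample $b$ are $U_b=y_b+\sigma g_b$ and $U'_b=y_b+\sigma g'_b$, where $g_b,g_b'$ are independent standard Gaussians, $y_b\sim\mathcal N(0,m_b)$ and $m_b=\sum_lw_l^2\tau_{bl}$. For the row $e_k$, the variance is $m'_b=\tau_{bk}$. We have $\mathbb Em_b=\mathbb Em'_b$ and $|m_b-m'_b|\le1-w_k^2$. We replace $m_b$ by $m'_b$ one sample at a time.

Fix the other variances, and let $H(y)$ be the expectation of $(1-\hat C_{ii})^2$ given $y_b=y$. We claim that $|H^{(4)}|\le C/(\sigma^4B^2)$.

For $B\le5$, differentiate the Gaussian density of $(U_b,U'_b)$ four times and use $(1-\hat C_{ii})^2\le4$.

For $B\ge6$, note that the $j$-th derivative of $U/\|U\|$ in $U_b$ has norm at most $C_j\|U\|^{-j}$. So the fourth derivative of $(1-\hat C_{ii})^2$ in $y$ is bounded by $C(\|U\|^{-4}+\|U'\|^{-4})$. With coordinate $b$ removed, each squared norm stochastically dominates $\sigma^2\chi^2_{B-1}$. Since $\mathbb E(\chi^2_{B-1})^{-2}=1/((B-3)(B-5))$, the claim follows.

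For a standard Gaussian $g$, the function $f(m)=\mathbb EH(\sqrt m\,g)$ has $f''(m)=\frac14\mathbb EH^{(4)}(\sqrt m\,g)$. Thus $f(m)-f'(0)m$ is $C/(\sigma^4B^2)$-Lipschitz on $[0,1]$. Because the means agree, one replacement changes the expectation by at most $C(1-w_k^2)/(\sigma^4B^2)$. Sum over the $B$ samples. ∎

*Proof of Theorem 1.* Let $\mathcal R=\sum_{i\ne j}\sum_kW_{ik}^2W_{jk}^2$. By Cauchy–Schwarz,
$$\mathcal R=\sum_k\Big(\sum_iW_{ik}^2\Big)^2-\sum_{i,k}W_{ik}^4\ \ge\ d-\sum_i\max_kW_{ik}^2 .$$
The value $\psi(e_k)$ does not depend on $k$. Lemmas 1 and 2 therefore give
$$L_B(W)-L_B(I)\ge\frac1B\Big(\frac{\lambda\nu}{9(1+\sigma^2)^2}-\frac C{\sigma^4}\Big)\mathcal R ,$$
which implies the stated bound.

Now $\mathcal R=0$ exactly when the $d$ rows have disjoint supports, that is, when $W$ is a signed permutation. All signed permutations have the same loss. Finally, with $\rho=\mathbb E\tau_1/(\mathbb E\tau_1+\sigma^2)$,
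$$L_\infty(W)=d(1-\rho)^2+\lambda\rho^2\|WW^\top-I\|^2 .\tag{4}$$
This is minimized exactly on $O(d)$. ∎

### A.2 Proof for Theorem 2

In this section $K$ denotes a quantity bounded by a polynomial in $d$, with coefficients depending only on $\lambda,\varepsilon,\gamma,K_0$. It may increase from line to line. We write $O_2(x)$ for a function that is bounded by $Kx$ together with its first two derivatives in unit directions. All encoders considered have row norms in $[1/K,K]$.

Put $\delta_B=\delta+1/B$ and $F(Q)=\sum_{i,k}Q_{ik}^4$. Comparing $\delta$ with $B^{-2/3}$ shows that $\sqrt\delta\le\vartheta$. Hence $\sqrt{\delta_B}$ and $B\delta_B^2$ are at most $2\vartheta$.

Let $W(t)$ be a curve whose first two derivatives are bounded by $K$, and suppose $W(0)$ is a row rescaling of a stable point. Normalizing the rows and applying the chain rule gives, at $t=0$,
$$\Big|\frac d{dt}L_B(W(t))\Big|\le KB^{-3/2},\qquad\frac{d^2}{dt^2}L_B(W(t))\ge-KB^{-3/2}.\tag{5}$$

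**Lemma 3 (expansion).** *There is a function $R$, independent of $B$, such that*
$$L_B=L_\infty+R/B+O_2(B^{-3/2}).$$
*The derivatives of $L_B$ and $R$ up to order three are bounded by $K$. As a function of $Q\in O(d)$,*
$$R(QM^\top/\sqrt v)=\mathrm{const}-\Gamma F(Q)+O_2(\sqrt\delta).\tag{6}$$

*Proof.* Let $y=Wa$ and $y'=Wa'$, and let $\omega$ be the vector with entries $y_iy'_j$, $y_i^2$ and $y_j'^2$. Write $\ell=\Phi(\hat X)$, where $\hat X$ lists the corresponding batch moments, with $\varepsilon\|w_i\|^2$ added to the variances of neuron $i$. Likewise write $L_\infty=\Phi(X)$.

The variance entries are at least $1/K$ along the whole segment from $X$ to $\hat X$. In that region, the derivatives of $\Phi$ up to order five at a point $Y$ are bounded by $K(1+\|Y\|)^2$. With Assumption 1, this justifies differentiation under the expectation and bounds the derivatives of $L_B$.

Let $\Delta=\hat X-X$. Its entries are bilinear in the rows of $W$. By the Marcinkiewicz–Zygmund inequality, $\Delta$ and its first two directional derivatives have $L^{16}$ norm at most $K/\sqrt B$.

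Expand $\Phi(X+\Delta)$ to second order, with integral remainder. After up to two differentiations, each term of the remainder still contains three factors among $\Delta$ and its derivatives. By Hölder's inequality, the expected remainder is $O_2(B^{-3/2})$.

Centering subtracts products of batch means. These have expectation $\mathbb E\omega/B$ and $L^{16}$ norm at most $K/B$. Set $\iota=1$ in the centered case and $\iota=0$ otherwise. Then $\mathbb E\Delta=-\iota\,\mathbb E\omega/B$ and $\mathbb E\Delta\Delta^\top=\mathrm{Cov}(\omega)/B+O_2(B^{-3/2})$. This proves the expansion, with
$$R=-\iota\,\langle\nabla\Phi(X),\mathbb E\omega\rangle+\tfrac12\langle\nabla^2\Phi(X),\mathrm{Cov}(\omega)\rangle .$$
The bounds on $R$ follow from this formula.

Now let $W=QM^\top/\sqrt v$, so that $y=Qs$ and $y'=Qs'$. Then $\mathbb Eyy'^\top=\rho I$ and $\mathbb Eyy^\top=(1-\varepsilon/v)I+O_2(\delta)$. The variance entries of $X$ are $1+O_2(\delta)$. Each entry of $\mathrm{Cov}(\omega)$ is a fourth cumulant plus products of second moments. So, up to $O_2(\delta)$, only the cumulants depend on $Q$. We evaluate them by multilinearity, with error $O_2(\sqrt\delta)$.

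The quadratic part of an off-diagonal term of $\Phi$ is $\lambda$ times the squared increment of the cross moment. Together these terms contribute
$$\lambda c_{22}\sum_{i\ne j}\sum_kQ_{ik}^2Q_{jk}^2=\lambda c_{22}(d-F(Q)).$$

For a diagonal term, let $x_0,x_1,x_2$ be the increments of the cross moment and of the two variances. To second order,
$$\frac{\rho+x_0}{\sqrt{(1+x_1)(1+x_2)}}=\rho+r_1+r_2,$$
where
$$r_1=x_0-\tfrac\rho2(x_1+x_2),\qquad r_2=-\tfrac12x_0(x_1+x_2)+\tfrac\rho8(3x_1^2+3x_2^2+2x_1x_2).$$
The quadratic part of this term of $\Phi$ is $r_1^2-2(1-\rho)r_2$. Apart from the common factor $\sum_kQ_{ik}^4$, the monomials $x_0^2,x_1x_2$ contribute $c_{22}$, the monomials $x_0x_1,x_0x_2$ contribute $c_{31}$, and $x_1^2,x_2^2$ contribute $c_{40}$. The result is
$$c_{22}-2\rho c_{31}+\tfrac{\rho^2}2(c_{40}+c_{22})-2(1-\rho)\big[-c_{31}+\tfrac\rho4(3c_{40}+c_{22})\big]=\Theta .$$
Summing over $i$ gives $\Theta F(Q)$, and (6) follows. ∎

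The next lemma controls second moments to order $\delta_B$. A bound of order $\sqrt{\delta_B}$ would be too weak to expose the term $R/B$.

**Lemma 4 (stable points are nearly whitened).** *Suppose $\delta_B\le1/K$. Every stable $W$ has a row rescaling $\tilde W$ such that, for some $Q\in O(d)$,*
$$\|\tilde W\Sigma\tilde W^\top-I\|+\|\tilde W\Sigma_\times\tilde W^\top-\rho I\|\le K\delta_B,\qquad\|\tilde W-QM^\top/\sqrt v\|\le K\sqrt{\delta_B}.$$

*Proof.* Rescale so that $V=\tilde WS^{1/2}$ has unit rows. Put
$$\Lambda=S^{-1/2}\Sigma_\times S^{-1/2},\qquad C=V\Lambda V^\top,\qquad V_1=VM,\qquad V_2=V(I-MM^\top).$$
Assumption 2 gives $\Lambda M=\rho M$ and
$$\rho-C_{ii}\ge\gamma\|(V_2)_{i*}\|^2,\qquad1-C_{ii}\ge\gamma,\qquad\rho V_1V_1^\top=C-V_2\Lambda V_2^\top.\tag{7}$$

Let $L_0$ be $L_\infty$ with $\Sigma$ replaced by $S$, regarded as a function of $V$. By Lemma 3, $L_B=L_0+O_2(\delta_B)$. By (5), $\|\nabla L_0\|\le K\delta_B$ and $\nabla^2L_0\succeq-K\delta_B I$ at $V$.

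Define $G_{ii}=C_{ii}-1$ and $G_{ij}=\lambda C_{ij}$ for $i\ne j$. Let $G_0$ be the diagonal part of $GC$, and put $H=\rho G-G_0$. Then
$$H_{ij}=\rho\lambda C_{ij}\quad(i\ne j),\qquad-H_{ii}=(1-C_{ii})(\rho-C_{ii})+\lambda\sum_{j\ne i}C_{ij}^2.\tag{8}$$
Differentiation gives $\nabla L_0=4(GV\Lambda-G_0V)$, so $(\nabla L_0)M=4HV_1$. If $\varsigma$ is the least singular value of $V_1$, it follows that
$$\varsigma\|H\|\le K\delta_B.\tag{9}$$

Choose a unit $u$ with $\|V_1u\|=\varsigma$, and let $Z=e_i(Mu)^\top$. Replacing $V$ by $V+tZ$ adds $Y=tN+t^2e_ie_i^\top$ to $VV^\top$ and adds $\rho Y$ to $V\Lambda V^\top$, where $\|N\|\le2\varsigma$. The gradient of the loss with respect to $Y$ at $0$ is $2H$. Hence $\nabla^2L_0[Z,Z]\le4H_{ii}+K\varsigma^2$, which gives
$$-H_{ii}\le K(\delta_B+\varsigma^2).$$

Use this bound when $\varsigma\le\delta_B^{1/3}$, and use (9) otherwise. In both cases $-H_{ii}\le K\delta_B^{2/3}$ for all $i$. By (7) and (8), $\|V_1V_1^\top-I\|\le K\delta_B^{1/3}$, so $\varsigma\ge1/2$.

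Now (9) gives $\|H\|\le K\delta_B$. Applying (7) and (8) again,
$$\|C-\rho I\|+\|V_2\|^2+\|V_1V_1^\top-I\|\le K\delta_B .$$
Take $Q$ to be the orthogonal polar factor of $V_1$. The claims follow, since $\tilde W\Sigma_\times\tilde W^\top=C$ and $\|\tilde W\Sigma\tilde W^\top-VV^\top\|\le K\delta$. ∎

*Proof of Theorem 2.* Take $\tilde W$ and $Q$ from Lemma 4. Normalizing rows gives $\|W-QM^\top\|\le K\vartheta$.

Let $O_t$ be rotation by angle $t$ in any plane of $\mathbb R^d$, and consider the curve $O_t\tilde W$. Put
$$A(t)=O_t\tilde W\Sigma\tilde W^\top O_t^\top,\qquad E(t)=O_t\tilde W(\Sigma_\times-\rho\Sigma)\tilde W^\top O_t^\top .$$
Both $A(t)-I$ and $E(t)$ are $O_2(\delta_B)$. The off-diagonal population correlations are therefore $O_2(\delta_B)$. The diagonal ones equal
$$\rho+E_{ii}/A_{ii}=\rho+E_{ii}+O_2(\delta_B^2).$$
Thus
$$L_\infty(O_t\tilde W)=d(1-\rho)^2-2(1-\rho)\,\mathrm{tr}\,E(t)+O_2(\delta_B^2).$$
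The trace does not depend on $t$. The third-derivative bound on $R$ gives $R(O_t\tilde W)=R(O_tQM^\top/\sqrt v)+O_2(\sqrt{\delta_B})$. With Lemma 3, we obtain
$$B\,L_B(O_t\tilde W)=\mathrm{const}-\Gamma F(O_tQ)+O_2(\vartheta).$$
By (5), the function $f(t)=F(O_tQ)$ satisfies
$$|f'(0)|\le K\vartheta,\qquad\mathrm{sign}(\Gamma)\,f''(0)\le K\vartheta.\tag{10}$$

*Part (a).* Apply Lemma 5 of Appendix C to (10).

*Part (b).* Fix $i$. Since $\sum_{j\ne i}\sum_kQ_{ik}^2Q_{jk}^2\le1$, some $j\ne i$ has $\sum_kQ_{ik}^2Q_{jk}^2\le1/(d-1)$. Rotating rows $i$ and $j$ gives
$$f''(0)=24\sum_kQ_{ik}^2Q_{jk}^2-4\sum_k(Q_{ik}^4+Q_{jk}^4).$$
By (10), $\sum_kQ_{ik}^4\le6/(d-1)+K\vartheta\le13/d$ for small enough $\vartheta$. The claim follows from $13^{1/4}<2$ and $\|WM-Q\|\le K\vartheta$.

*Part (c).* Take $M=I$ by a change of coordinates. The loss is invariant under $W\mapsto PW$. By (a), it suffices to show that $I$ is the only critical point within distance $1/K$ of $I$. A global minimizer exists by compactness, so this also shows that every $P$ is one.

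For each diagonal sign matrix $J$ we have $L_B(JWJ)=L_B(W)$. Hence $\nabla L_B(I)$ is diagonal. It is also tangent to $\mathcal S$, so it vanishes.

Use polar coordinates $W=(I+Y)^{1/2}e^A$, with $A$ skew and $Y$ symmetric with zero diagonal. Formula (4) holds here, so $L_\infty=\mathrm{const}+\lambda\rho^2\|Y\|^2$. The function $R=\lim_B B(L_B-L_\infty)$ is scale invariant. At $Y=0$, (6) therefore gives $R=\mathrm{const}+2\Gamma\|A\|^2+O(\|A\|^3)$.

On a coordinate ball of radius $1/K$, the Hessian of $BL_B$ in direction $(\dot Y,\dot A)$ is thus at least
$$2B\lambda\rho^2\|\dot Y\|^2+2\Gamma\|\dot A\|^2-K\|\dot Y\|(\|\dot Y\|+\|\dot A\|)-KB^{-1/2}(\|\dot Y\|^2+\|\dot A\|^2).$$
This is positive definite for $B\ge\mathrm{poly}(d)$. The loss is then strictly convex on the ball, so its critical point there is unique. ∎

### A.3 Proofs for the corollaries

*Proof of Corollary 1.* Given the mask, $w^\top a$ is sub-Gaussian with parameter $O(\|w\|)$. This gives Assumption 1. Direct calculation gives
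$$\Sigma_\times=\alpha^2(\kappa MM^\top+\sigma_0^2I),\qquad\Sigma=S+\alpha(1-\alpha)\kappa\,\mathrm{diag}(MM^\top),$$
where $S=\alpha^2\kappa MM^\top+(\alpha\sigma_0^2+\varepsilon)I$.

(i) We have $\|\Sigma-S\|_{\rm op}\le\mu$ and $S-\Sigma_\times=\beta I$, where $\beta=\alpha(1-\alpha)\sigma_0^2+\varepsilon$. The generalized eigenvalue is $\rho=1-\beta/v$ on the range of $M$, and $1-\beta/(v-\alpha^2\kappa)<\rho$ on its complement. This gives Assumption 2.

Next, write
$$M^\top a=\alpha z+M^\top Dn+M^\top(D-\alpha I)Mz .$$
Given $z$, coordinate $k$ of the last term is a weighted sum of the independent centered variables $D_{ll}-\alpha$. The squared weights sum to $\sum_lM_{lk}^2(Mz)_l^2\le\mu d$. Dropping this term therefore changes fourth cumulants by at most $K\sqrt\mu$.

The pair $(M^\top Dn,M^\top D'n)$ is independent of $z$ and is a sum of independent terms over $l$. Its fourth cumulants are $O(\sum_l|M_{li}M_{lj}M_{lk}M_{lm}|)=O(\mu)$. So Assumption 3 holds with
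$$c_{40}=c_{31}=c_{22}=\alpha^4\kappa(1-3\kappa)/v^2 .$$
For equal cumulants, (1) gives $\Theta=3(1-\rho)^2c_{22}$.

(ii) Take $S=\Sigma$ instead, which is a multiple of $I$, and take $\delta=0$. The pairs $(a_k,a'_k)$ are i.i.d. and symmetric, and
$$v^2c_{22}=\alpha^2\big(\mathbb Ex_1^4-(1+2\alpha^2)(\mathbb Ex_1^2)^2\big)>\alpha^2\kappa(1-3\kappa)\ge0 .$$
Theorem 2(c) applies when $\lambda>\Theta/c_{22}$. ∎

*Proof of Corollary 2.* Since $g$ is injective, functions of a view are functions of $Dz$. Let $u_k$ be the standardized coordinates of $Dz$. The products $\prod_{k\in T}u_k$ over nonempty $T\subseteq[d]$ form an orthonormal basis of the mean-zero functions. Let $a$ list these products. The encoders are then exactly the maps $Wa$ with $W\in\mathcal S$.

Here $\Sigma=(1+\varepsilon)I$, and $\Sigma_\times$ is diagonal with entries $r^{|T|}$, where $r=\alpha(1-\kappa)/(1-\alpha\kappa)\in(0,1)$. Let $M$ select the singletons. Assumptions 1–3 hold with $\delta=0$, and $K_0$ is finite because the sample space is finite.

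We have $u_k^2=1+bu_k$ with $b^2=(1-2\alpha\kappa)^2/(\alpha\kappa(1-\alpha\kappa))\ge9/4$. Hence $(1+\varepsilon)^2c_{22}=b^2r-2r^2>0$. Apply Theorem 2(a) with $\lambda>\Theta/c_{22}$. ∎

## B THEORETICAL RESULTS FOR TRAINING DYNAMICS

### B.1 Proof for Theorem 3

Here $K$ may be polynomial in $d,p,B$. Write $f=L_B$ and $h_t=\nabla\ell_t(W_t)+\xi_t$.

We have $0\le f\le K$. By Lemma 3 and scale invariance, the first three derivatives of $f$ are bounded by $K$ wherever all rows have norm at least $1/2$. The bounds on $\Phi$ and Assumption 1 give $\mathbb E[\|h_t\|^4\mid W_t]\le K$. Since $h_t$ is tangent,
$$\|W_{t+1}-W_t+\eta h_t\|\le\eta^2\|h_t\|^2.\tag{11}$$
Also $f(W_{t+1})=f(W_t-\eta h_t)$. Taylor's theorem and telescoping give, for every $n$,
$$\sum_{t<n}\mathbb E\|\nabla f(W_t)\|^2\le K/\eta+Kn\eta.\tag{12}$$

**Claim.** *For every $A\ge1$ there are integers $H$ and $1/\eta\ge H$, both at most $\mathrm{poly}(K,A)$, such that the following holds with $T=H/\eta$. If $W_0$ is not stable, then*
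$$\sum_{t<T}\mathbb E\|\nabla f(W_t)\|^2\ge AT\eta .$$

Suppose the inequality fails. Split $W_t-W_0$ into drift, martingale noise and the errors in (11). For $t\le T$ this gives
$$\mathbb E\|W_t-W_0\|^2\le3\big(\eta^2T\cdot AT\eta+K\eta^2T+K\eta^4T^2\big)\le KAH^2\eta=:\mathcal D .$$
The gradient is Lipschitz, so $\|\nabla f(W_0)\|^2\le2A\eta+K\mathcal D<B^{-3}$ for small $\eta$. Since $W_0$ is not stable, the Hessian on its tangent space has a unit eigenvector $e$ with eigenvalue $-\beta$, where $B^{-3/2}<\beta\le K$.

Put $x_t=\langle e,W_t-W_0\rangle$ and $n_t=\langle e,h_t-\nabla f(W_t)\rangle$. The normal component of $W_t-W_0$ at $W_0$ has norm at most $\|W_t-W_0\|^2$. Expanding the gradient at $W_0$ therefore gives
$$x_{t+1}=(1+\eta\beta)x_t-\eta\langle e,\nabla f(W_0)\rangle-\eta n_t+r_t,\qquad\mathbb E|r_t|\le K\eta\mathcal D .$$
Unrolling this recursion,
$$(1+\eta\beta)^{-T}x_T=c-Y+r,\qquad Y=\eta\sum_{t<T}(1+\eta\beta)^{-t-1}n_t,$$
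where $c$ is deterministic and $\mathbb E|r|\le K\mathcal D$.

The $n_t$ are martingale differences with fourth moments at most $K$. The injected noise ensures $\mathbb En_t^2\ge1-\mathcal D\ge1/2$. Hence $\mathbb EY^2\ge\eta/K$, and Burkholder's inequality gives $\mathbb EY^4\le K\eta^2$. Using $\mathbb EY=0$ and Hölder's inequality,
$$\mathbb E|c-Y|\ge\tfrac12\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{2(\mathbb EY^4)^{1/2}}\ge\frac{\sqrt\eta}K .$$
Since $\mathbb E|x_T|\le\sqrt{\mathcal D}$, we conclude that
$$\frac1K\le e^{-HB^{-3/2}/2}\,H\sqrt{KA}+KAH^2\sqrt\eta .$$
This is false if we choose $H$ polynomially large and then $\eta$ polynomially small. The claim follows.

Apply the claim at each time $t<N$, using the Markov property. Each step lies in at most $T$ of the windows $[t,t+T)$. By (12),
$$AT\eta\sum_{t<N}\Pr(W_t\text{ is not stable})\le T\big(K/\eta+K(N+T)\eta\big).$$
For $N\ge\eta^{-2}\ge T$, the average of these probabilities is at most $3K/A$. Take $A=3K/\zeta$. ∎

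### B.2 Proof for Proposition 4

(a) In both models, $\Sigma$ and $\Sigma_\times$ depend on $M$ only through $MM^\top$.

(b) Each update commutes with $W\mapsto OW$ for $O\in O(d)$, and the laws of the initialization and the noise are invariant. So $W_t$ has the same law as $OW_t$, with $O$ Haar distributed and independent of $W_t$.

For a row $o$ of $O$, the absolute cosine between $W_t^\top o$ and $M_{*k}$ is at most $\chi_t|\langle o,u_k\rangle|$, where $u_k$ is the unit vector along $W_tM_{*k}$. Apply the spherical cap bound $\Pr(|\langle o,u_k\rangle|\ge x)\le2e^{-dx^2/2}$ with $x^2=6\log d/d$. A union bound over the $d^2$ pairs completes the proof. ∎

## C TECHNICAL LEMMAS

**Lemma 5 (quantitative form of D. Jin, 2026).** *Let $Q\in O(d)$ and $0<\theta<1/\sqrt{3d}$. Suppose that, for rotation $O_t$ in every plane, $f(t)=F(O_tQ)$ satisfies $|f'(0)|\le\theta^3$ and $f''(0)\le\theta^3$. Then $\|Q-P\|^2\le2d\theta^2$ for some signed permutation $P$.*

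*Proof.* Take an entry $q=Q_{ik}$ with $s=\sqrt{1-q^2}>0$. Write column $k$ as $qe_i+su$ and row $i$ as $qe_k+sw$, with unit vectors $u\perp e_i$ and $w\perp e_k$. Orthogonality gives $Qw=se_i-qu$. Hence
$$Q=qe_ie_k^\top+sue_k^\top+se_iw^\top-quw^\top+N,$$
where $N$ annihilates $e_k,w$ and $N^\top$ annihilates $e_i,u$.

Rotation in the plane of $e_i,u$ moves $(q,s)$ along the unit circle and fixes $N$. Along this curve, $F$ equals
$$g(q)=q^4+(1-q^2)^2m+\sum_{j,l}(N_{jl}-qu_jw_l)^4,\qquad m=\|u\|_4^4+\|w\|_4^4 .$$
The last sum is convex in $q$, so $g''\ge12q^2+(12q^2-4)m$. Also $f'=-sg'$ and $f''=s^2g''-qg'$. Therefore
$$s^3g''=sf''-qf'\le2\theta^3.\tag{13}$$

Call an entry *large* if $q^2\ge1/3$. For a large entry with $s>0$ we have $g''\ge4$. So every large entry has $s\le\theta$, and all other entries in its row and column have magnitude at most $\theta$. In particular, no row or column has two large entries.

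Suppose some row has no large entry. Among all such rows, choose an entry $q$ of maximal magnitude. Then $1/d\le q^2<1/3$. Its column has no large entry, because $|q|>\theta$. Entries of that column in rows that do have a large entry have magnitude at most $\theta$. Thus $|q|$ is maximal in both its row and its column, which gives $m\le2q^2/s^2$. Hence
$$g''\ge12q^2-8q^2\,\frac{1-3q^2}{1-q^2}\ge\frac4d .$$
Since $s^3>1/2$, (13) gives $\theta^3\ge1/d$, a contradiction.

The large entries therefore form a permutation pattern. Each row is at squared distance $2(1-|q|)\le2\theta^2$ from the corresponding signed coordinate vector. ∎
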